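# Unlabelled Sensing with DCT Matrices: Polynomial-Time Algorithms and Nearly Matching Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unlabelled sensing when the sensing matrix consists of $d$ low-frequency discrete cosine transform (DCT) basis functions, in a fixed spatial dimension, evaluated at $p$ uniformly random locations. The noise is Gaussian with standard deviation $\sigma$, and both $p$ and the signal-to-noise ratio are at most polynomial in $d$. For any fixed $\eta>0$ and $p\ge d^{1+\eta}$, we give a polynomial-time estimator that recovers each fixed signal with error at most $\sigma d^{1+\eta}$, with high probability. It allows an arbitrary permutation and uses no known correspondence. We prove that every estimator has worst-case error of order at least $\sigma d/\log^3 d$, even if $(1-\eta)d$ correspondences are known. We also extend both bounds to a range of partially correct permutations. Finally, for sufficiently strong signals that are nowhere flat, we show that polylogarithmically many known correspondences in one patch allow recovery from $d\,\mathrm{polylog}(d)$ measurements in nearly linear time.

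## I. Introduction

In unlabelled sensing, a $d$-dimensional vector has to be estimated from noisy linear measurements that arrive in an unknown order. The problem occurs in record linkage, sensor networks and point matching. Without the order, least squares is unavailable, and one must ask both whether the vector is determined and whether it can be found efficiently.

The first question has been studied mostly for generic or Gaussian matrices. Without noise, $2d$ generic measurements determine every vector [2]. The signal-to-noise ratio (SNR) needed to recover the permutation is characterized in [3], [4]. For estimating the vector, Hsu et al. [5] proved an SNR lower bound, and Gong et al. [6] found an all-or-nothing transition when the dimension is sub-logarithmic in the number of measurements. Uniqueness for Toeplitz matrices is studied in [7].

Much less is known about computation. The least-squares problem is NP-hard [3], and the approximation scheme of [5] takes time exponential in $d$. Lattice methods run in polynomial time for Gaussian matrices, but their guarantees need essentially noiseless data [5], [8]. We know of no published polynomial-time algorithm, for either Gaussian or DCT matrices, that handles an arbitrary permutation of one measurement vector under inverse-polynomial noise.

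Efficient methods therefore use prior information. Slawski and Ben-David [9] assume that few measurements are moved and treat them as outliers. Sresth, Rajwade and Mulleti [1] add $m<d$ known correspondences and ask how the error depends on the dimension and on the numbers of known and moved measurements. Their bound is for Gaussian matrices. Their application, non-rigid motion estimation, uses low-frequency DCT vectors evaluated at key points. This raises a question: for the DCT matrix, how much prior information is needed at all?

In this paper, we show that none is needed, provided that the key points are uniformly random and that their number and the SNR are polynomially bounded. From $d^{1+\eta}$ or more arbitrarily permuted measurements, a polynomial-time algorithm estimates any fixed signal within $\sigma d^{1+\eta}$. The exponent $1$ is optimal, even with unlimited computation and $(1-\eta)d$ known correspondences. Thus there is no gap, at the level of exponents, between what is possible and what is efficiently computable. Known correspondences are still useful for speed. For strong signals that are nowhere flat, polylogarithmically many of them in one patch give a nearly linear-time algorithm.

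The main idea is that a DCT signal is nearly a polynomial of bounded degree on each small cell. The random locations in one cell leave a faint pattern in the histogram of all the measurements, and a candidate polynomial can be tested against this pattern without solving for the other cells. The test fails on some cells. We prove that the values taken on all those cells together have small Lebesgue measure, so continuity fills them in.

Correlating histogram fluctuations is a known device for detecting dependence in broken samples [10]. Our second test is a centred Hough transform [11], and our fast algorithm is a form of match propagation [12]. The converse follows the strategy of Han and Niles-Weed [13], who compare a shuffled sample with an independent one and then apply the entropy bound of [14].

Section II gives the model and the algorithms. Section III states the guarantees, Section IV applies them to image alignment, and Section V concludes. The proofs are in the Appendix.

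## II. Problem Formulation

Fix a spatial dimension $D\ge1$ and constants $\eta\in(0,1)$ and $a\ge2$. Let $d=B^D$ for an integer $B$. For $\omega\in\{0,\dots,B-1\}^D$ and $u\in[0,1]^D$, define

$$
\varphi_\omega(u)=\prod_{l=1}^D \kappa_{\omega_l}\cos(\pi\omega_lu_l),\qquad f_x=\sum_\omega x_\omega\varphi_\omega ,
$$

where $\kappa_0=1$ and $\kappa_j=\sqrt2$ for $j\ge1$. These functions are orthonormal, so

$$
\|x\|_2\le\|f_x\|_\infty\le\sqrt{2^Dd}\,\|x\|_2 .
$$

As in [1], we observe

$$
\boldsymbol y_1=A_1x_0+\boldsymbol\epsilon_1\in\mathbb R^m,\qquad \boldsymbol y_2=P_2A_2x_0+\boldsymbol\epsilon_2\in\mathbb R^p, \tag{1}
$$

where $P_2$ is an unknown permutation matrix. Our assumptions are as follows.

- **(A1)** The $i$th row of $A_2$ is $(\varphi_\omega(u_i))_\omega$, where the known locations $u_1,\dots,u_p$ are independent and uniform on $[0,1]^D$. The rows of $A_1$ have the same form, at $m<d$ further locations.
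- **(A2)** The noise entries are independent $\mathcal N(0,\sigma^2)$ variables, independent of the locations.
- **(A3)** We have $d\le p\le d^a$, and $P_2$ moves at most $k$ entries. We write $s=p-k$. The case $s=0$ allows every permutation.
- **(A4)** The pair $(x_0,P_2)$ does not depend on the locations or the noise, and $\|x_0\|_2\le d^a\sigma$.

The estimator knows $\sigma$ and $k$. Write $f=f_{x_0}$ and $\Lambda=\log d$, and let $y_1,\dots,y_p$ be the entries of $\boldsymbol y_2$. Constants $c,C>0$, and all asymptotic statements as $d\to\infty$, depend only on $D,\eta,a$. We write $|E|$ for Lebesgue measure and $\operatorname{osc}$ for maximum minus minimum.

Divide $[0,1]^D$ into $d$ cubes of side $1/B$, called *blocks*, and set

$$
\Omega=\min_{\text{blocks}}\operatorname{osc}f,\qquad
\gamma=\begin{cases}1+s^2/p,& s\ge d^{1+\eta},\\ 1,&\text{otherwise.}\end{cases}
$$

Both algorithms first rescale the data so that $\sigma\Lambda=1$, and undo this at the end.

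### A. Estimation without known correspondences

Put

$$
\nu=\frac{\eta}{10},\quad r=\Big\lceil \frac{D(4a+1)}{\nu}\Big\rceil,\quad K=\Big\lceil\frac{a+1}{\nu}\Big\rceil,\quad \Delta=\frac{d^{1+4\nu}}{\gamma},\quad C_1=3(12D)^r+1 .
$$

Cut each block into $\lceil d^{\nu/D}\rceil^D$ equal closed cubes. This gives *cells* $Q_1,\dots,Q_J$, with $J\asymp d^{1+\nu}$ and centres $z_j$. Let $n_j$ be the number of locations $u_i$ in $Q_j$, and let $n=p/J$. The symbols $\mathbb P_j$ and $\mathbb E_j$ refer to a location $u$ that is uniform on $Q_j$.

A *candidate* on $Q_j$ is a polynomial $g$ of degree at most $r$ whose coefficients, after $Q_j$ is rescaled to the unit cube, lie in $p^{-3}\mathbb Z\cap[-d^{a+1},d^{a+1}]$. There are $d^{O(1)}$ candidates. The oscillation of a candidate is taken over its cell.

**Histogram test.** Let $\psi$ be the $K$th derivative of a smooth function supported in $[-1,1]$, normalized so that $\|\psi\|_{L^2}=1$. Write $\psi_v(t)=\psi(v-t)$ and define

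$$
W=\sum_{i=1}^p\psi_{y_i},\qquad Z_{j,g}=\sum_{i:\,u_i\in Q_j}\big(\psi_{g(u_i)}-\mathbb E_j\psi_{g(u)}\big).
$$

Let $\operatorname{clip}$ denote projection onto $[-H,H]$, where $H=\sqrt n/\Lambda^2$. Accept $g$ on $Q_j$ if $\operatorname{osc}g\ge d^{2\nu}$ and

$$
T_j(g):=\frac1{n_j}\int Z_{j,g}(t)\operatorname{clip}(W(t))\,dt\ \ge\ \frac34 . \tag{2}
$$

This test does not depend on the order of the measurements.

**Voting test.** Let $I_g=g(Q_j)+[-1,1]$, and put

$$
w_g(y)=\mathbb P_j(|g(u)-y|\le1),\qquad \chi_g(y)=\mathbf 1\{w_g(y)\le\Lambda/|I_g|\}.
$$

Call $(j,g)$ *eligible* if $I_g$ contains at most $|I_g|s^2/(J\Lambda^5)$ of the $y_i$. Define

$$
S_j(g)=\sum_{i=1}^p\chi_g(y_i)\Big(J\,\mathbf 1\{u_i\in Q_j,\ |y_i-g(u_i)|\le1\}-w_g(y_i)\Big). \tag{3}
$$

Accept an eligible pair if its score is at least half the largest score of any eligible pair, over all cells.

**Algorithm 1.**

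1. If $\max_iy_i-\min_iy_i\le\Delta+2$, return the coefficients of the constant function $y_1$.
2. Test every candidate on every cell. Use the histogram test if $\gamma\le2$, and the voting test otherwise. A cell with an accepted candidate is *resolved*. Keep one accepted candidate for each such cell.
3. For a resolved cell, let $\hat f_j$ be the value of its candidate at $z_j$. For any other cell, follow a shortest chain of face-adjacent cells to a resolved cell. Let $\hat f_j$ be the value of that cell's candidate at a point of the face through which the chain enters it.
4. By linear programming, return $\tilde x$ such that $|f_{\tilde x}(z_j)-\hat f_j|\le C_1+1$ on resolved cells and $|f_{\tilde x}(z_j)-\hat f_j|\le\Delta+C_1+1$ on the others.

If a step cannot be carried out, the algorithm returns zero.

### B. Estimation from one patch of known correspondences

Put $r_*=\lceil(4a+2)\Lambda/\log\Lambda\rceil$ and $\Gamma=(16D\,3^D)^{r_*}=d^{o(1)}$. Suppose that the known correspondences lie in one block.

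**Algorithm 2.**

1. Sort the $y_i$. Fit a polynomial of degree at most $r_*$ to the known pairs by least squares.
2. Visit the blocks in breadth-first order, starting from that block. Let $g$ be the fit of an adjacent visited block, or the initial fit at the first visit. Match a location $u_i$ in the current block to a measurement if it is the only one within $4\Gamma$ of $g(u_i)$. Fit a polynomial of degree at most $r_*$ to this block's matched pairs by least squares.
3. Evaluate each block's fit at its centre. Use a fast DCT to return the $\tilde x$ for which $f_{\tilde x}$ takes these $d$ values.

## III. Theoretical Guarantee

Our main result concerns Algorithm 1.

**Theorem 1.** *Assume (A1)–(A4), $p\ge d^{1+\eta}$ and $0\le s\le\sqrt{pd}$. Algorithm 1 runs in time $d^{O(1)}$. For large $d$, with probability at least $1-1/d$,*

$$
\|\tilde x-x_0\|_2\le\|f_{\tilde x}-f\|_\infty\le\frac{\sigma d^{1+\eta}}{\gamma}. \tag{4}
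$$

*If also $\Omega\ge\sigma d^{1+\eta}/\gamma$, the right-hand side can be replaced by $C\sigma\log d$.*

The converse holds for every matrix whose rows are no longer than those in (A1).

**Theorem 2.** *Consider (1) under (A2) and (A3), for any fixed $A_1,A_2$ whose rows have squared norm at most $2^Dd$. Let $x_0\sim\mathcal N(0,R^2I/d)$ with $R>0$. Suppose that one of the following holds:*

*(i) $m':=m+s\le(1-\eta)d$ and $R\le\sigma d/\log^3d$;*

*(ii) $m':=m\le(1-\eta)d$, $s\le\sqrt{pd}/\log d$ and $R\le\sigma d/\big((1+s^2/p)\log^3d\big)$.*

*Then there is a random permutation, independent of the matrices, signal and noise and moving at most $k$ entries, under which every estimator $\hat x$ satisfies*

$$
\|\hat x-x_0\|_2\ge(1-\eta)R\sqrt{1-m'/d}
$$

*with probability $1-o(1)$. In case (i) with $s=0$, this permutation is uniform.*

The third result describes the computational use of known correspondences.

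**Theorem 3.** *Assume (A1)–(A4), $p\ge d\log^{D+2}d$ and $\Omega\ge\sigma p\,d^{\eta}$. Let $m=\lceil\log^{D+2}d\rceil$, with the known correspondences at independent uniform locations in one block. Algorithm 2 uses $p(\log d)^{O(1)}$ arithmetic operations. For large $d$, with probability at least $1-1/d$, it matches a $1-o(1)$ fraction of the measurements, makes no wrong match, and returns $\tilde x$ with $\|\tilde x-x_0\|_2\le\sigma d^{o(1)}$.*

We note several consequences and limitations.

1. **Minimax error.** Let $\mathcal R$ be the least error that some estimator guarantees with probability $1/2$ for every pair $(x_0,P_2)$ allowed by (A3) and (A4). Let $p\ge d^{1+\eta}$ and $m\le(1-\eta)d$. Theorem 1 remains applicable when $\eta$ is decreased, so Theorems 1 and 2 give

$$
\mathcal R=\begin{cases}\sigma d^{1+o(1)},& m+s\le(1-\eta)d,\\[4pt] \dfrac{\sigma d^{1+o(1)}}{1+s^2/p},& d^{1+\eta}\le s\le\sqrt{pd}/\log d .\end{cases}
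$$

   In these ranges, the known correspondences do not affect the exponent. In the first range, neither does $p$.

2. **A jump at SNR $d^2$.** Let $x_0\sim\mathcal N(0,R^2I/d)$ with $R\le d^a\sigma/2$. Let $P_2$ be uniform, $m=0$ and $p\ge d^{1+\eta}$. If $R\le\sigma d/\log^3d$, no estimator does appreciably better than returning zero. Lemma 5 shows that $\Omega\ge Rd^{-\eta}$ with high probability. So if $R\ge\sigma d^{1+2\eta}$, Algorithm 1 has error $O(\sigma\log d)$. Thus the error drops by a factor of almost $d$ as $R^2/\sigma^2$ passes $d^{2+o(1)}$.

3. **Nearly linear time.** For the same Gaussian signal and $p=\lceil d\log^{D+2}d\rceil$, Theorem 3 applies once $R\ge\sigma d^{1+3\eta}$. The number of measurements, the SNR and the running time then all have nearly optimal exponents.

4. **Very small noise.** The upper bounds remain valid if the true noise variance is below $\sigma^2$. An SNR larger than (A4) allows can therefore be handled by overstating $\sigma$.

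5. **Limitations.** The guarantees hold for each fixed signal, not for all signals simultaneously. The degree of the running time of Algorithm 1 is large and grows as $\eta$ decreases. For $s>\sqrt{pd}$, applying Theorem 1 with $\lfloor\sqrt{pd}\rfloor$ and $\eta/3$ gives error at most $\sigma d^\eta$, which we do not claim is optimal.

## IV. Application in Image Alignment

In [1], the two components of a motion field are expanded in $d$ low-frequency two-dimensional DCT vectors, with coefficients $\theta_1$ and $\theta_2$. The displacements measured at key points are modelled as permutations of the true displacements. Recovery there relies on the permutations being sparse and on a few manually annotated pairs.

Consider this permutation model with the lowest $B\times B$ frequencies, and suppose that each component satisfies (A1)–(A4) with $D=2$. By Theorem 1, $d^{1+\eta}$ key points determine the motion at every point of the image within $O(\sigma d^{1+\eta})$, in polynomial time. Neither sparsity nor annotation is required, and the two components may be permuted differently. If each component varies by at least $\sigma d^{1+\eta}$ in every block, the error is $O(\sigma\log d)$.

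Theorems 2 and 3 describe the value of annotation when the order is completely lost. Annotating up to $(1-\eta)d$ points, wherever they are placed, cannot improve the worst-case exponent. Under the oscillation condition of Theorem 3, annotating about $\log^4d$ points in one block lets the matching spread over the image in nearly linear time. These statements are asymptotic, and we report no experiments.

## V. Conclusion

For low-frequency DCT matrices at random locations, with polynomially bounded SNR and between $d^{1+\eta}$ and polynomially many measurements, fully unlabelled sensing can be solved in polynomial time. The error is within any fixed power $d^\eta$ of the minimax error. It remains open whether polynomial time is possible with $d\,\mathrm{polylog}(d)$ measurements and no known correspondence, and whether one draw of the locations can serve all signals.

## Appendix

Lemmas 1–5 follow the proofs of the theorems. In the proofs of Theorems 1 and 3 we use units with $\sigma\Lambda=1$. We say that an event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every fixed power of $1/d$. All such bounds below are uniform, so we may intersect polynomially many of these events.

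Attach each noise entry to the row that generated its measurement. Then $y_i=v_{\pi(i)}$ for a fixed permutation $\pi$, where $v_i=f(u_i)+\epsilon_i$. Replace $\epsilon_i$ by $\epsilon_i\mathbf 1\{|\epsilon_i|\le\Lambda^{-1/4}\}$, and do the same for the known pairs. W.o.p. this changes nothing. The pairs $(u_i,v_i)$ remain i.i.d. We write $(u,v)$ for a generic pair, also under $\mathbb P_j$.

Each $f_x$ is even and $2$-periodic in every coordinate. Bernstein's inequality for trigonometric polynomials gives

$$
\|\partial^\alpha f_x\|_\infty\le(\pi B)^{|\alpha|}\|f_x\|_\infty . \tag{5}
$$

Applying this near a maximizer of $|f_x|$ shows that

$$
\|f_x\|_\infty\le2\sup_G|f_x| \tag{6}
$$

whenever $G$ meets every cube of side $1/(10DB)$ in $[0,1]^D$.

We also use the Remez inequality of Brudnyi and Ganzburg [15]. If $g$ is a polynomial of degree at most $q$, $Q$ is a cube, and $G\subset Q$ has positive measure, then

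$$
\sup_Q|g|\le(4D|Q|/|G|)^q\sup_G|g| . \tag{7}
$$

### Proof of Theorem 1

By (5), Taylor's theorem and the choice of $r$, each cell has a candidate $g_j$ with

$$
\sup_{Q_j}|f-g_j|\le Cp^{-3}.
$$

In particular, $|v-g_j(u)|=o(1)$ for $u\in Q_j$. Also $n\ge cd^{9\nu}$, so w.o.p. $n/2\le n_j\le2n$ for all $j$.

For each test we will define a family of *hidden* cells and prove that, w.o.p., the following hold.

- **(P1)** The image under $f$ of the union of the hidden cells has measure at most $\Delta$.
- **(P2)** Unless all cells are hidden, every cell that is not hidden is resolved, and every accepted pair $(j,g)$ satisfies $\mathbb P_j(|g-g_j|\le3)\ge1/3$.

**Step 1: (P1) and (P2) imply the error bounds.**

Suppose the algorithm stops at its first step. Then $|f-y_1|\le\Delta+3$ at every location. Every cell contains a location, so (6) bounds the error by $2(\Delta+3)$.

Otherwise $\operatorname{osc}f>\Delta$, and (P1) shows that some cell is not hidden. By (P2) and (7), every accepted candidate is within $C_1$ of $f$ on its cell.

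Now consider a chain used in the third step of the algorithm. Its unresolved cells are hidden, and their union is connected. The image of this union under $f$ is therefore an interval, of length at most $\Delta$ by (P1). The union contains the starting centre and the final face. Hence

$$
|\hat f_j-f(z_j)|\le\Delta+C_1 .
$$

So $x_0$ is feasible for the linear program, with slack $1$. By (6), every feasible $\tilde x$ satisfies $\|f_{\tilde x}-f\|_\infty\le C\Delta$. Multiplying by $\sigma\Lambda$ gives (4).

Under the additional assumption on $\Omega$, we have $\Delta+1\le d^{-\eta/2}\Omega$ in the rescaled units. The algorithm then cannot stop at its first step, since that would give $\operatorname{osc}f\le C\Delta$. The set in (P1) is a union of at most $J\le p$ intervals. By Lemma 4, hidden cells fill an $o(1)$ fraction of each block. Thus every cube of side $1/(10DB)$ contains a resolved cell. Applying (6) to the centres of resolved cells gives $\|f_{\tilde x}-f\|_\infty\le C$, which is $C\sigma\Lambda$ in the original units.

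**Step 2: the histogram is rarely clipped.**

In Steps 2–4 we treat the histogram test, so $\gamma\le2$. Condition on which cell contains each location.

Let $\Sigma_j$ be the finite set that Lemma 2 gives for $g_j$. Define the deterministic set

$$
E=\Big\{t:\sum_j\mathbb P_j(|v-t|\le1)>\Lambda^{-8}\Big\}\cup\Big\{t:\operatorname{dist}\Big(t,\bigcup_j\Sigma_j\Big)\le d^\nu\Big\}.
$$

The sum in the first set has integral $2J$. Therefore

$$
|E|\le2J\Lambda^8+CJd^\nu\le CJd^\nu . \tag{8}
$$

Let $t\notin E$, and let $V_j$ be the distribution function of $g_j(u)$ under $\mathbb P_j$. For $|e|\le1$, integrating by parts $K$ times and using Lemma 2 gives

$$
\Big|\int\psi(z+e-t)\,dV_j(z)\Big|\le C\sup_{|z-t|\le2}|V_j^{(K+1)}(z)|\le Cd^{-\nu K}.
$$

The noise is independent of the location, so

$$
|\mathbb EW(t)|\le Cp\,(d^{-\nu K}+p^{-3})\le1 .
$$

Fix $j$ and write $W=W^{\rm out}+W^{\rm in}$, where

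$$
W^{\rm in}=\sum_{i:\,u_i\in Q_j}(\psi_{v_i}-\mathbb E_j\psi_v).
$$

The function $W^{\rm out}$ is independent of the pairs in $Q_j$.

For $t\notin E$, both $W(t)$ and $W^{\rm in}(t)$ are sums of independent bounded variables, with variance at most $Cn\Lambda^{-8}$. By Bernstein's tail inequality, both have absolute value at most $H/4$ w.o.p. These functions are $Cp$-Lipschitz and vanish for $|t|>d^{a+1}$. A union bound over a $1/p$-net of $[-d^{a+1},d^{a+1}]\setminus E$ shows that w.o.p.

$$
|W(t)|\le H\quad\text{and}\quad|W^{\rm out}(t)|\le H\qquad\text{for all }t\notin E .
$$

Clipping is nondecreasing and $1$-Lipschitz. Hence

$$
\operatorname{clip}(W)=\operatorname{clip}(W^{\rm out})+\theta W^{\rm in},\qquad 0\le\theta\le1,\quad \theta=1\text{ off }E .
$$

Given $W^{\rm out}$, the integral $\int Z_{j,g}\operatorname{clip}(W^{\rm out})$ is a sum of $n_j$ independent centred variables bounded by $CH$. By Hoeffding's inequality, it is $O(\Lambda H\sqrt n)=o(n)$ w.o.p. So, simultaneously for all $j$ and $g$,

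$$
T_j(g)=\frac1{n_j}\int\theta\,Z_{j,g}W^{\rm in}+o(1). \tag{9}
$$

The function $\theta$ depends on all the data. We will use only its pointwise properties.

**Step 3: accepted candidates are accurate.**

Norms in this step and the next are in $L^2(\mathbb R)$. For any real random variable $V$, Cauchy–Schwarz gives

$$
\mathbb E\langle\psi_V,h\rangle^2\le\sup_t\mathbb P(|V-t|\le1)\,\|h\|^2 .
$$

By Lemma 1, the supremum is at most $Cd^{-\nu/r}$ if $V=g(u)$ with $\operatorname{osc}g\ge d^\nu$. The same holds if $V=v$ and $\operatorname{osc}g_j\ge d^\nu$. So Lemma 3 applies to these functions $\psi_V$, to sums and differences of two of them, and to their restrictions to deterministic sets.

Let $\operatorname{osc}g\ge d^{2\nu}$. First suppose that $\operatorname{osc}g_j\ge d^\nu$. Pointwise,

$$
\theta Z_{j,g}W^{\rm in}\le\tfrac14(Z_{j,g}+W^{\rm in})^2 .
$$

By (9) and Lemma 3,

$$
T_j(g)\le\tfrac14\mathbb E_j\|\psi_{g(u)}+\psi_v\|^2+o(1)\le\tfrac12+\tfrac12\mathbb P_j(|g-g_j|\le3)+o(1).
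$$

The last inequality holds because the two unit vectors have disjoint supports when $|g(u)-g_j(u)|>3$. Thus acceptance implies $\mathbb P_j(|g-g_j|\le3)\ge1/2-o(1)$.

Now suppose that $\operatorname{osc}g_j<d^\nu$. Then $W^{\rm in}$ is supported in a deterministic interval $I$ of length at most $d^\nu+4$. Lemma 1 gives $\mathbb E_j\|\psi_{g(u)}\mathbf 1_I\|^2\le Cd^{-\nu/r}$, and Lemma 3 then gives

$$
\|Z_{j,g}\mathbf 1_I\|\le C\sqrt n/\Lambda^2 .
$$

Also $\mathbb E\|W^{\rm in}\|\le\sqrt{n_j}$, so the bounded differences inequality gives $\|W^{\rm in}\|\le C\Lambda\sqrt n$ w.o.p. By (9), $T_j(g)=o(1)$, and $g$ is not accepted.

**Step 4: the hidden cells.**

Put $\zeta(z)=\int_E\psi_z(t)^2dt$. Then $0\le\zeta\le1$ and $\int\zeta=|E|$. Call $Q_j$ hidden if

$$
\operatorname{osc}g_j<d^{2\nu}\qquad\text{or}\qquad\mathbb E_j\zeta(g_j(u))>1/10 .
$$

If $Q_j$ is not hidden, Lemma 3 gives

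$$
\|W^{\rm in}-Z_{j,g_j}\|=o(\sqrt n),\qquad\|Z_{j,g_j}\|=O(\sqrt n),\qquad\|Z_{j,g_j}\mathbf 1_{E^c}\|^2\ge(0.9-o(1))n_j .
$$

Since $\theta\ge0$, and $\theta=1$ off $E$, equation (9) gives $T_j(g_j)\ge0.9-o(1)$. So the cell is resolved. Together with Step 3, this proves (P2).

For (P1), the cells hidden for the first reason have ranges of total length at most $Jd^{2\nu}$. To treat the others, let $E'=\{\zeta>1/20\}$, so that $|E'|\le20|E|$. A cell hidden only for the second reason satisfies $\mathbb P_j(g_j\in E')\ge1/20$. Lemma 1, applied to $E'\cap g_j(Q_j)$, gives

$$
|E'\cap g_j(Q_j)|\ge c\,|g_j(Q_j)| .
$$

Every finite family of intervals has a subfamily with the same union in which each point is covered at most twice. Hence the union of these ranges has measure at most $C|E'|$. By (8), the image under $f$ of all hidden cells has measure at most

$$
Jd^{2\nu}+CJd^\nu+CJp^{-3}\le Cd^{1+3\nu}\le\Delta .
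$$

**Step 5: the voting test.**

Now $\gamma>2$, so $s\ge d^{1+\eta}$ and $p<s^2\le pd$. We no longer condition on cell membership. Call $Q_j$ hidden if $(j,g_j)$ is not eligible.

We have $f(Q_j)\subset I_{g_j}$. From the intervals $I_{g_j}$ of hidden cells, choose a subfamily with the same union and overlap at most two. Counting the measurements in it bounds its total length by $2pJ\Lambda^5/s^2\le\Delta$. This proves (P1).

For (P2), put

$$
\mu_g=\mathbb E[\chi_g(v)w_g(v)]\le\Lambda\,\mathbb P(v\in I_g)/|I_g|,
$$

where the location is uniform on the whole domain. By Chernoff's bound, w.o.p.

$$
p\,\mathbb P(v\in I_g)\le2\,\#\{i:y_i\in I_g\}+\Lambda^2
$$

for all $(j,g)$. So all eligible pairs belong to the deterministic family defined by

$$
\mu_g\le\frac{3s^2}{pJ\Lambda^4}=o(1). \tag{10}
$$

Fix a pair in this family. Every summand in (3) is bounded by $J$ in absolute value.

If $\pi(i)\ne i$, then $y_i$ is independent of $u_i$. The $i$th summand then has mean zero and variance at most $J\mu_g$. It depends only on the pairs indexed by $i$ and $\pi(i)$, so it shares an index with at most two other summands. These summands therefore split into three classes of independent variables. By (10) and Bernstein's tail inequality, their sum is $O(s/\Lambda+J\Lambda^2)=o(s)$ w.o.p.

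Let $s'\ge s$ be the number of fixed points of $\pi$. The corresponding summands are i.i.d. with variance at most $CJ$. Their sum deviates from its mean by $O(\Lambda\sqrt{s'J}+J\Lambda^2)=o(s')$ w.o.p. Thus, for all eligible pairs,

$$
S_j(g)/s'=\mathbb P_j\big(\chi_g(v)=1,\ |v-g(u)|\le1\big)+o(1). \tag{11}
$$

For $g=g_j$, the second condition in (11) always holds. If the first fails, then $g_j(u)$ lies in

$$
\{t:\mathbb P_j(|g_j-t|\le2)>\Lambda/|I_{g_j}|\}.
$$

This set is empty if $|I_{g_j}|\le\Lambda$. Otherwise its measure is at most $4|I_{g_j}|/\Lambda\le8\operatorname{osc}(g_j)/\Lambda$, and Lemma 1 shows that it has probability $o(1)$.

So $S_j(g_j)=(1+o(1))s'$ on every cell that is not hidden. If such a cell exists, (11) shows that the largest score is also $(1+o(1))s'$. All such cells are then resolved, and every accepted pair satisfies $\mathbb P_j(|g-g_j|\le2)\ge1/2-o(1)$. This proves (P2).

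**Step 6: running time.**

There are polynomially many cells and candidates. The integrals in (2) have bounded dimension, and their domains and Lipschitz constants are polynomially bounded. Riemann sums therefore evaluate them to any inverse-polynomial accuracy in polynomial time. The same holds for $w_g$, because each axis-parallel line meets $\{|g-y|\le1\}$ in boundedly many intervals. The margins in the two tests and the slack in the linear program absorb these errors. ∎

### Proof of Theorem 2

Here we use units with $\sigma=1$. We first treat case (ii).

**The permutation.** Let $\alpha=12\max(s,\sqrt p)/p=o(1)$. Process the indices in a uniformly random order $i_1,\dots,i_p$. At step $t$, if row $i_t$ is still unused, set $\pi(i_t)=i_t$ with probability $\alpha$. In all remaining cases, choose $\pi(i_t)$ uniformly among the unused rows.

For $t\le p/4$, row $i_t$ is unused with conditional probability at least $2/3$. The number of fixed points therefore dominates a $\mathrm{Binomial}(\lfloor p/4\rfloor,2\alpha/3)$ variable, and is at least $s$ with probability $1-o(1)$. The permutation in the theorem is $\pi$, replaced by the identity when this fails.

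We analyse $\pi$ without this replacement. We also clip the entries of $A_2x_0$ to $[-R\Lambda^{3/4},R\Lambda^{3/4}]$. Each entry is Gaussian with variance at most $2^DR^2$, so the two changes affect an event of probability $o(1)$. Partition the clipped range into $L\le2+2R\Lambda^{3/4}$ bins of length at most one. We claim that the mutual information satisfies

$$
\mathcal I(x_0;\boldsymbol y_2)\le CL(\Lambda^2+\alpha^2p). \tag{12}
$$

**A finite family of densities.** Let $\phi$ be the standard normal density. Group the probability measures on each bin by their first $\lceil\log p\rceil$ moments about its centre, rounded to multiples of $1/p$. Choose one representative from each group.

We compare a measure $\mu$ with its representative $\mu'$ by the usual moment expansion (see [16]). Move the origin to the mean of $\mu'$. Jensen's inequality gives $\mu'*\phi\ge e^{-1/2}\phi$. Expanding in Hermite polynomials,

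$$
\chi^2(\mu*\phi\,\|\,\mu'*\phi)\le e^{1/2}\sum_{l\ge1}\frac{\big(\int z^l\,d(\mu-\mu')\big)^2}{l!}\le\frac Cp .
$$

Here the moment differences are at most $2^l/p$ for $l\le\lceil\log p\rceil$, and at most $2$ for all $l$.

Fix $x_0$. Let $F_i$ be the density of the measurement generated by row $i$, and let $\bar F$ be the average of the $F_i$. Suppose bin $b$ contains $N_b$ noiseless values, whose empirical distribution has representative $\mu_b'$. Put

$$
G=\sum_b(N_b/p)\,\mu_b'*\phi .
$$

As $x_0$ varies, $G$ takes at most $e^{CL\Lambda^2}$ values. Write $\|h\|_G^2=\int h^2/G$. Joint convexity of $\chi^2$ gives $\|\bar F-G\|_G^2\le C/p$.

For a value in bin $b$, convexity and the identity $\int\phi(t-z)^2/\phi(t-z')\,dt=e^{(z-z')^2}$ give $\|F_i\|_G^2\le ep/N_b$. Hence

$$
\frac1p\sum_i\|F_i\|_G^2\le eL . \tag{13}
$$

**The chain rule.** Let $\bar F_t$ be the average of the $F_i$ over the rows unused before step $t$. By symmetry, these rows form a uniform subset of size $p-t+1$. So (13) gives

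$$
\mathbb E\|\bar F_t-\bar F\|_G^2\le\frac{eL}{p-t+1}.
$$

Given the order and the earlier assignments and measurements, $y_{i_t}$ has density $\alpha_tF_{i_t}+(1-\alpha_t)\bar F_t$, where $\alpha_t\in\{0,\alpha\}$. The chain rule, convexity and $\mathrm{KL}\le\chi^2$ yield

$$
\begin{aligned}
\mathrm{KL}\big(\mathbb P_{\boldsymbol y_2\mid x_0}\,\|\,G^{\otimes p}\big)
&\le3\sum_{t=1}^p\mathbb E\Big[\alpha^2\|F_{i_t}-G\|_G^2+\|\bar F_t-\bar F\|_G^2+\|\bar F-G\|_G^2\Big]\\
&\le CL(\alpha^2p+\Lambda).
\end{aligned}
$$

Comparing with the uniform mixture of all possible $G^{\otimes p}$ adds at most $CL\Lambda^2$. This proves (12). Under (ii), its right-hand side is $o(d)$.

**The error.** Reveal $A_1x_0$ exactly, and let $x^\perp$ be the projection of $x_0$ onto $\ker A_1$. It is independent of $A_1x_0$, so

$$
\mathcal I(x^\perp;A_1x_0,\boldsymbol y_2)\le\mathcal I(x_0;\boldsymbol y_2)=o(d).
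$$

The vector $x^\perp$ is an isotropic Gaussian in dimension at least $d-m\ge\eta d$. By Anderson's inequality and the chi-square tail bound, it lies in any given ball of radius $(1-\eta)R\sqrt{1-m/d}$ with probability at most $e^{-cd}$. By Fano's inequality, an estimator comes within this radius with probability at most

$$
\frac{o(d)+\log2}{cd}=o(1).
$$

In case (i), keep the first $s$ rows of $A_2$ in place and treat them as known correspondences. Apply the same argument to the other $p-s\ge\eta d$ rows with $\alpha=0$, which makes their permutation uniform. ∎

### Proof of Theorem 3

W.o.p. each block contains at least $\Lambda^{D+2}/2$ locations. We establish two more properties of the locations.

**The samples control polynomials.** The sets $\{|g|\le t\}$ with $\deg g\le r_*$ are intersections of two half-spaces in the space of monomials. They have VC dimension $O(\Lambda^D)$. By the VC inequality, w.o.p. their empirical frequencies differ from their relative volumes by at most $1/4$. This holds in every block, and also for the sample of known correspondences.

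By (7), we obtain the following property. If $\deg g\le r_*$ and $|g|\le2$ at half the points of one of these samples, then

$$
|g|\le2\Gamma\quad\text{on the concentric cube of three times the block's side.} \tag{14}
$$

**Most values are isolated.** Call $u_i$ *isolated* if $|f(u_i)-f(u_l)|>8\Gamma$ for all $l\ne i$. Fix a block. Condition on which indices fall in it and on all locations outside it, and reveal the locations inside it one at a time.

Say that a new location *collides* if its value is within $8\Gamma$ of a value already revealed. The relevant values form a union of at most $p$ intervals, of measure at most $16p\Gamma$. In the rescaled units $\Omega\ge pd^\eta/\Lambda$. By Lemma 4, each location therefore collides with conditional probability $o(1)$. By Azuma's inequality, w.o.p. only an $o(1)$ fraction of the block's locations collide.

A location that neither collides nor is isolated has its value within $8\Gamma$ of that of a later colliding location. Each colliding location accounts for at most two of these, since the values of non-colliding locations are more than $8\Gamma$ apart. So w.o.p. a $1-o(1)$ fraction of the locations in every block is isolated.

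**Induction over the blocks.** Suppose that a block's fit $g$ uses only correct pairs, and uses at least $2/3$ of the corresponding sample. Let $h$ be the block's Taylor polynomial from Lemma 4. The fitted measurements differ from $h$ by at most $1$. Least squares is an orthogonal projection, so $g-h$ has mean square at most $1$ on the fitted locations. Thus $|g-h|\le2$ on $3/4$ of them, which is at least half the sample. By (14), $|g-f|\le3\Gamma$ on the block and its neighbours. This applies in particular to the initial fit.

When such a fit is used for matching, the true measurement of $u_i$ is within $3\Gamma+1\le4\Gamma$ of $g(u_i)$. So every match is correct. If $u_i$ is isolated, every other measurement is more than $8\Gamma-3\Gamma-1\ge4\Gamma$ away, so $u_i$ is matched. The next fit therefore satisfies the same hypothesis, and the induction continues.

Finally, the $\varphi_\omega$ are orthonormal for the uniform measure on the $d$ block centres. Hence $\|\tilde x-x_0\|_2\le3\Gamma$, which is $\sigma d^{o(1)}$ in the original units. Sorting, binary searches, least squares with $O(\Lambda^D)$ unknowns per block, and the fast DCT take $p\Lambda^{O(1)}$ operations in total. ∎

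### Lemmas

**Lemma 1.** *Let $g$ be a nonconstant polynomial of degree at most $q$, where $q\ge2$, and let $u$ be uniform on a cube in $\mathbb R^D$. For every measurable $E\subset\mathbb R$,*

$$
\mathbb P(g(u)\in E)\le C_D\,(|E|/\operatorname{osc}g)^{1/q},
$$

*where $C_D$ depends only on $D$.*

*Proof.* Rescale to the unit cube. Some partial derivative has $M:=\sup|\partial_lg|\ge\operatorname{osc}(g)/D$. For $\delta>0$, inequality (7) gives

$$
\mathbb P(|\partial_lg|\le\delta^{q-1}M)\le4D\delta .
$$

On each line in direction $l$, the polynomial $g$ is constant or at most $q$-to-one. A change of variables gives

$$
\mathbb P(g\in E,\ |\partial_lg|>\delta^{q-1}M)\le\frac{q|E|}{\delta^{q-1}M}.
$$

Take $\delta^q=q|E|/M$, or let $\delta\to0$ if $|E|=0$. ∎

**Lemma 2.** *For every $D,r,K$ there is $C$ with the following property. Let $g$ be a polynomial of degree at most $r$, and let $V_g(t)=|\{u\in[0,1]^D:g(u)\le t\}|$. There is a nonempty set $\Sigma$ of at most $C$ real numbers such that $V_g$ is $C^{K+1}$ off $\Sigma$ and*

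$$
|V_g^{(K+1)}(t)|\le C\operatorname{dist}(t,\Sigma)^{-K-1}.
$$

*Proof.* Comte, Lion and Rolin [17] proved that the volumes of the bounded fibres of a globally subanalytic family, in particular of a semialgebraic family, are given by a polynomial in globally subanalytic functions of the parameters and their logarithms. So $(g,t)\mapsto V_g(t)$ is definable in the structure $\mathbb R_{\rm an,exp}$. This structure is o-minimal and has $C^{K+2}$ cell decomposition [18].

Consequently, a number of points bounded independently of $g$ cuts $\mathbb R$ into open intervals on which $V_g$ is $C^{K+2}$ and each of its first $K+2$ derivatives has constant sign, possibly zero. Let $\Sigma$ consist of these points and $\min g$.

We finish with the monotonicity argument familiar from Yomdin–Gromov parametrization. On each interval, $|V_g^{(l)}|$ is monotone for $1\le l\le K+1$. If $[t-\delta,t+\delta]$ lies in the interval, integrating over the side on which $|V_g^{(l)}|$ is larger gives

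$$
\delta\,|V_g^{(l)}(t)|\le2\sup_{|z-t|\le\delta}|V_g^{(l-1)}(z)| .
$$

Iterate with $\delta=\operatorname{dist}(t,\Sigma)/(K+2)$, and use $0\le V_g\le1$. ∎

**Lemma 3.** *Let $X_1,\dots,X_N$ be i.i.d. copies of a random element $X$ of $L^2(\mathbb R)$ with $\|X\|\le2$. Suppose that $N\ge d^c$ and that $\mathbb E\langle X,h\rangle^2\le\varsigma\|h\|^2$ for all $h$, where $\varsigma\le d^{-c}$. Then, w.o.p.,*

$$
\Big|\,\Big\|\sum_i(X_i-\mathbb EX)\Big\|-\sqrt{N\,\mathbb E\|X\|^2}\,\Big|\le\frac{\sqrt N}{\Lambda^2}.
$$

*Proof.* Call the norm of the sum $Y$. It is the supremum of a centred, uniformly bounded empirical process, indexed by a countable dense subset of the unit ball. Talagrand's inequality, in the two-sided form of [19], gives

$$
\mathbb P(|Y-\mathbb EY|\ge t)\le2\exp\Big(-\frac{c't^2}{N\varsigma+\mathbb EY+t}\Big)
$$

for an absolute constant $c'>0$. Since $\mathbb EY\le2\sqrt N$, we get $|Y-\mathbb EY|\le\sqrt N/(2\Lambda^2)$ w.o.p., and $\operatorname{Var}Y\le C(N\varsigma+\sqrt N)$.

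Also $\mathbb EY^2=N\mathbb E\|X\|^2-N\|\mathbb EX\|^2$ and $\|\mathbb EX\|^2\le\varsigma$. So $\mathbb EY$ differs from $\sqrt{N\mathbb E\|X\|^2}$ by at most $C(N\varsigma+\sqrt N)^{1/2}=o(\sqrt N/\Lambda^2)$. ∎

**Lemma 4.** *Assume (A3) and (A4), and use units with $\sigma\Lambda=1$. For large $d$, the Taylor polynomial of $f$ of degree $r_*$ at the centre of a block is within $p^{-3}$ of $f$ on the concentric cube of side $3/B$. If $E$ is a union of at most $p$ intervals and $|E|+1\le d^{-\eta/2}\Omega$, then $\{f\in E\}$ fills an $o(1)$ fraction of each block.*

*Proof.* Call the polynomial $h$. Since $(r_*+1)!=d^{4a+2-o(1)}$, inequality (5) bounds the remainder by

$$
\frac{d^{a+1}(3\pi D/2)^{r_*+1}}{(r_*+1)!}\le p^{-3}.
$$

If $f(u)\in E$, then $h(u)$ lies in the $p^{-3}$-neighbourhood of $E$, which has measure at most $|E|+1$. On the block, $\operatorname{osc}h\ge\Omega/2$. Lemma 1 bounds the fraction by $C_D(2d^{-\eta/2})^{1/r_*}\le C\Lambda^{-c}$. ∎

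**Lemma 5.** *If $x_0\sim\mathcal N(0,R^2I/d)$, then for large $d$ we have $\Omega\ge Rd^{-\eta}$ with probability at least $1-1/d$.*

*Proof.* Let $q=\lceil3/\eta\rceil$, and let $u$ be the centre of a block. For $1\le l\le q$, the central difference of $f$ of order $2l$ at $u$, in the first coordinate and with step $1/(2qB)$, equals

$$
Y_l=\sum_\omega (x_0)_\omega\,\xi_{\omega_1}^{\,l}\,\varphi_\omega(u),\qquad \xi_j=-4\sin^2\frac{\pi j}{4qB}.
$$

It uses only points of the block, so $|Y_l|$ is at most $4^q$ times the oscillation of $f$ there.

We claim that the covariance of $(Y_1,\dots,Y_q)$ is at least $cR^2I$. For every $z$ we have $\max(\cos^2z,\cos^22z)\ge1/4$. So, in each coordinate $i$, at least $B/4$ frequencies $j$ satisfy $\cos^2(\pi ju_i)\ge1/4$.

For a unit vector $e\in\mathbb R^q$, the set $\{\xi\in[-4,0]:|\sum_le_l\xi^l|<c\}$ consists of boundedly many intervals. By (7), its length tends to zero with $c$, uniformly in $e$. For small $c$ and large $B$, it therefore contains $\xi_j$ for at most $B/10$ indices $j$.

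Hence a fixed fraction of the terms in

$$
\operatorname{Var}\sum_le_lY_l=\frac{R^2}d\sum_\omega\Big(\sum_le_l\xi_{\omega_1}^{\,l}\Big)^2\varphi_\omega(u)^2
$$

is bounded below by a constant, which proves the claim.

The density of $(Y_1,\dots,Y_q)$ is thus at most $CR^{-q}$. The oscillation on the block is therefore below $Rd^{-\eta}$ with probability at most $Cd^{-\eta q}\le Cd^{-3}$. A union bound over the $d$ blocks completes the proof. ∎
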